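# Indistinguishability from exponential concentration with a single derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponentially concentrated outcome probabilities make polynomially many measurement shots indistinguishable from samples of a fixed distribution. This theorem of Aghaei Saem, Tafreshi, Holmes and Thanasilp was proved by finding the optimal hypothesis test and then bounding the distance between two product distributions. We give a one-paragraph proof that needs neither step and has the same hypotheses and constants. The mean answer of any test on $N$ shots is a polynomial in the outcome probabilities, and its partial derivatives are at most $N$ in absolute value. The mean value theorem and a union bound finish the argument. We also derive the consequences for post-processing and gradient descent.

## I. Introduction

Anyone who has trained a parameterized quantum circuit on a barren plateau has seen the signal disappear into shot noise. The loss varies by an exponentially small amount over most of the landscape [1], and giving up gradients does not help [2]. The same problem affects quantum kernels [3] and quantum extreme learning machines [4], where it has been expressed in terms of hypothesis testing.

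Aghaei Saem, Tafreshi, Holmes and Thanasilp [5] gave a general form of this obstruction. Their main theorem concerns any Positive Operator-Valued Measure (POVM) with polynomially many elements. If its outcome probabilities concentrate exponentially, then polynomially many shots typically cannot be told apart from samples that do not depend on the parameters.

Their proof passes through the 1-norm distance between the laws of the two measurement records. The bound it needs, subadditivity over product distributions, is classical [6] and also has a short proof by coupling [7, 8]. Much finer estimates are now available, with longer proofs [9]. This leads to the question: *can the theorem be proved without comparing the laws of the two records?*

We show that it can, by differentiating the mean answer of a test with respect to the single-shot probabilities. This gives the main theorem of Ref. [5] with its exact constants (Theorem 1). The complete proof is the one of Theorem 2 in Appendix B, and it uses no preliminary lemma.

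The ingredients are old. Polynomials of the kind we use are Bernstein polynomials, whose derivatives are well understood [10]. They are the usual description of what can be computed from finitely many coin tosses [11]. Differentiating a probability with respect to the bias of the coins is the idea behind the Margulis–Russo formula [12]. Our contribution is to use this viewpoint to replace the hypothesis-testing lemmas of Ref. [5].

Lastly, we recover the two corollaries of that work, on post-processing (Corollary 1) and on gradient descent from a uniformly random starting point (Corollary 2).

## II. Framework

We use the setting of Ref. [5]. A variable $\boldsymbol\alpha$, such as a vector of trainable parameters or a data point, is drawn from a distribution $\mathcal D$. It determines an $n$-qubit state $\rho(\boldsymbol\alpha)$. A procedure then has two stages.

**Measurement.** A POVM $\mathcal M=\{M_k\}_{k=1}^m$ is applied to each of $N$ copies of the state. The record $\mathcal S_N\in\{1,\dots,m\}^N$ consists of independent draws from

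$$
\mathbb P_{\boldsymbol\alpha}=\big(p_1(\boldsymbol\alpha),\dots,p_m(\boldsymbol\alpha)\big),\qquad p_k(\boldsymbol\alpha)=\operatorname{Tr}[\rho(\boldsymbol\alpha)M_k].
$$

**Post-processing.** A classical map $\Phi$, possibly randomized, turns the record into an output such as an estimated loss or kernel entry.

Throughout, "exponentially small" means $\mathcal O(b^{-n})$ for some $b>1$.

## III. Exponential concentration

The hypothesis is that of Ref. [5].

**Definition 1** (Outcome probability concentration). *The outcome probabilities concentrate with constant $\beta>0$ around an $\boldsymbol\alpha$-independent probability distribution $\mathbb P_{\rm fixed}=(\mu_1,\dots,\mu_m)$ if, for every $k$ and every $t>0$,*

$$
\Pr_{\boldsymbol\alpha\sim\mathcal D}\big(|p_k(\boldsymbol\alpha)-\mu_k|\ge t\big)\le\frac{\beta}{t^2}. \tag{1}
$$

*The concentration is exponential if $\beta$ is exponentially small.*

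On $N$ shots, the mean answer of a test changes at rate at most $N$ in each outcome probability. It therefore concentrates whenever these probabilities do, which gives the main theorem.

**Theorem 1** (Indistinguishability [5], informal). *Suppose that a POVM has polynomially many outcomes and that their probabilities concentrate exponentially. Except with exponentially small probability over $\boldsymbol\alpha$, a test on polynomially many shots has only an exponentially small advantage over guessing when deciding between $\mathbb P_{\boldsymbol\alpha}$ and $\mathbb P_{\rm fixed}$.*

Any classical computation can be made part of the test, so the conclusion extends to outputs.

**Corollary 1** (Post-processing [5], informal). *Under the same assumptions, the output of any post-processing map is indistinguishable from its output on samples of $\mathbb P_{\rm fixed}$.*

Even the remaining iterations of a training run can be made part of the test. This gives the second corollary.

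**Corollary 2** (Random walk [5], informal). *Suppose that the outcome probabilities of each Pauli term in a loss concentrate exponentially around $(1/2,1/2)$ for uniformly random parameters. With a uniformly random start and polynomially many shots in total, parameter-shift gradient descent is indistinguishable from a random walk.*

Appendix B contains the formal statements and their proofs.

## IV. Step-by-step comparison

Every argument discussed here uses the same union bound to make all $m$ probabilities close to their fixed values. The arguments differ in how they pass from this closeness to a statement about tests on $N$ shots.

1. **The original proof** [5] identifies the optimal test and expresses its success probability through a 1-norm (Lemma 1 there). It bounds the 1-norm between tensor products by a telescoping sum (Lemma 2), and then combines the two results (Proposition 1).

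2. **The textbook alternative** constructs a maximal coupling for one shot and takes $N$ independent copies [7, 8]. It bounds the advantage of a test by the probability that the two records differ, and then estimates that probability. In algebraic form, it relates both the testing error and the 1-norm to sums of pointwise minima. It then bounds a minimum of products by a product of minima and applies Bernoulli's inequality.

3. **The present proof** writes down the mean answer of the given test and compares its derivative with that of $(q_1+\dots+q_m)^N$. It needs no optimal test, no distance between laws of records, and no coupling or other auxiliary measure. It uses the mean value theorem instead.

*Subtlety regarding the classical inequality.* Our derivative bound is an infinitesimal counterpart of subadditivity, and it yields subadditivity for identical factors after integrating and maximizing over tests. We neither assume that inequality nor improve it. The infinitesimal form is easier because it involves only one distribution at a time, where it follows from the fact that probabilities are nonnegative and sum to one.

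## V. Discussion

The proof accounts for each factor in the bound $Nm\beta^{1/4}/4$ on the advantage. There are $m$ outcome probabilities, each moves by at most $\beta^{1/4}$, and the mean answer responds to each with slope at most $N$. The factor $1/4$ converts a difference of mean answers into an advantage. Appendix C shows that this estimate loses nothing to first order.

The proof also shows where the polynomial size of the POVM matters. The slope bound does not depend on $m$, but exponentially many small displacements can add up to a constant. Such POVMs remain outside the scope of the theorem, as they do in Ref. [5].

## Appendix A: Hypothesis testing

Only a definition is needed. Given distributions $\mathbb P$ and $\mathbb P'$, a fair coin selects one of two hypotheses:

- $\mathcal H_0$: the $N$ samples are independent draws from $\mathbb P$.
- $\mathcal H_1$: the $N$ samples are independent draws from $\mathbb P'$.

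A *test* sees the samples and answers $+1$ for $\mathcal H_0$ or $-1$ for $\mathcal H_1$. It may be randomized, use unlimited computation, and know both distributions. Its *advantage* is its probability of being right minus $1/2$.

**Definition 2** (Statistical indistinguishability). *The distributions $\mathbb P$ and $\mathbb P'$ are $\varepsilon$-indistinguishable with $N$ samples if every test has advantage at most $\varepsilon$. Two random outputs are $\varepsilon$-indistinguishable if their laws are so with one sample.*

## Appendix B: Indistinguishability from probability concentration

The following is Theorem 2 of Ref. [5], with $m=|\mathcal M|$.

**Theorem 2** (Formal version of Theorem 1). *Let the outcome probabilities of an $m$-element POVM satisfy Definition 1. With probability at least $1-\delta$ over $\boldsymbol\alpha\sim\mathcal D$, the distributions $\mathbb P_{\boldsymbol\alpha}$ and $\mathbb P_{\rm fixed}$ are $\varepsilon$-indistinguishable with $N$ samples, where*

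$$
\delta=m\sqrt\beta,\qquad \varepsilon=\frac{Nm\beta^{1/4}}{4}.
$$

*In particular, $\delta$ and $\varepsilon$ are exponentially small when $\beta$ is exponentially small and $m,N\in\mathcal O(\operatorname{poly}(n))$.*

*Proof.* By Eq. (1) and a union bound, with probability at least $1-m\sqrt\beta$ we have $|p_k(\boldsymbol\alpha)-\mu_k|\le\beta^{1/4}$ for all $k$. Fix such an $\boldsymbol\alpha$ and any test, and let $g(s)\in[-1,1]$ be its mean answer on the record $s$. Its mean answer on $N$ draws from a distribution $q$ is the polynomial

$$
F(q)=\sum_{s\in\{1,\dots,m\}^N}g(s)\,q_{s_1}\cdots q_{s_N}. \tag{2}
$$

At a probability vector $q$, every monomial $q_{s_1}\cdots q_{s_N}$ has nonnegative partial derivatives. Replacing each $g(s)$ by $1$ therefore gives

$$
|\partial_kF(q)|\le\partial_k(q_1+\dots+q_m)^N=N. \tag{3}
$$

The segment from $\mathbb P_{\rm fixed}$ to $\mathbb P_{\boldsymbol\alpha}$ consists of probability vectors, so the mean value theorem gives $F(\mathbb P_{\boldsymbol\alpha})-F(\mathbb P_{\rm fixed})\le Nm\beta^{1/4}$. Hence

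$$
\Pr[\text{the test is right}]=\frac{1+F(\mathbb P_{\boldsymbol\alpha})}{4}+\frac{1-F(\mathbb P_{\rm fixed})}{4}\le\frac12+\frac{Nm\beta^{1/4}}{4}. \tag{4}
$$

∎

The rest of this appendix treats the corollaries.

**Corollary 3** (Post-processing, formal). *In the setting of Theorem 2, let $\mathcal S_N(\boldsymbol\alpha)$ and $\mathcal S_{N,\rm fixed}$ be records drawn from $\mathbb P_{\boldsymbol\alpha}$ and $\mathbb P_{\rm fixed}$. With probability at least $1-\delta$ over $\boldsymbol\alpha$, the outputs $\Phi(\mathcal S_N(\boldsymbol\alpha))$ and $\Phi(\mathcal S_{N,\rm fixed})$ are $\varepsilon$-indistinguishable for every map $\Phi$.*

*Proof.* Applying $\Phi$ and then testing its output is a test of the record. ∎

For gradient descent, let $\rho(\boldsymbol\theta)$ be $2\pi$-periodic in each of its $N_p$ parameters. Take the loss $\sum_{i=1}^{N_L}c_i\ell_i(\boldsymbol\theta)$, where $\ell_i(\boldsymbol\theta)=\operatorname{Tr}[\rho(\boldsymbol\theta)O_i]$ and each $O_i$ is a Pauli operator. One iteration with learning rate $\eta$ updates all coordinates by

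$$
\theta_k\mapsto\theta_k-\frac\eta2\sum_{i=1}^{N_L}c_i\Big[\widehat\ell_i\big(\boldsymbol\theta+\tfrac\pi2\hat e_k\big)-\widehat\ell_i\big(\boldsymbol\theta-\tfrac\pi2\hat e_k\big)\Big]. \tag{5}
$$

Here $\hat e_k$ is the $k$th unit vector, and each estimate is the mean of a fresh *batch* of $N$ outcomes $\pm1$. A run of $T$ iterations uses $B=2TN_pN_L$ batches.

The associated *random walk* is the same recursion with every outcome replaced by an independent fair sign. Its increments are independent and identically distributed, and they do not depend on the parameters.

**Corollary 4** (Random walk, formal). *Suppose that the two-outcome measurement of each $O_i$ satisfies Definition 1 with constant $\beta$, with $\mathbb P_{\rm fixed}=(1/2,1/2)$, and with $\mathcal D$ uniform on $[0,2\pi)^{N_p}$. Put*

$$
\gamma=B\Big(\tfrac12N\beta^{1/4}+\sqrt\beta\Big).
$$

*With probability at least $1-\sqrt\gamma$ over $\boldsymbol\theta^{(0)}\sim\mathcal D$, the $T$-step trajectories of gradient descent and of the random walk started at $\boldsymbol\theta^{(0)}$ are $\sqrt\gamma$-indistinguishable. If $\beta$ is exponentially small and $BN\in\mathcal O(\operatorname{poly}(n))$, then $\gamma$ is exponentially small.*

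The proof in Ref. [5] applies the concentration bound at each iterate. This needs justification, because the later iterates need not have law $\mathcal D$. We use a standard hybrid argument, in the spirit of Ref. [13], that invokes concentration only along the random walk.

*Proof.* Number the batches in chronological order. For $0\le j\le B$, let run $j$ use fair signs for the first $j$ batches and real measurements afterwards. Run $0$ is gradient descent and run $B$ is the random walk.

Fix $\boldsymbol\theta^{(0)}$ and a test of the trajectory, and let $a_j$ be its mean answer on run $j$. As in Eq. (4), its advantage is

$$
\frac{a_0-a_B}{4}=\sum_{j=1}^B\frac{a_{j-1}-a_j}{4}.
$$

To bound the $j$th term, condition on the first $j-1$ batches, which consist of fair signs in both runs. This fixes the point $\boldsymbol\alpha_j$, taken modulo $2\pi$, at which batch $j$ is to be measured. Completing the run and testing the trajectory is then a randomized test of batch $j$, and it is the same test in both runs.

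By Theorem 2 with $m=2$, this test has advantage at most $N\beta^{1/4}/2$ unless $\boldsymbol\alpha_j$ lies in an exceptional set $E_j$. That set depends only on the operator being measured and has $\mathcal D$-measure at most $2\sqrt\beta$. On $E_j$ the advantage is at most $1/2$. Every test of the trajectory therefore has advantage at most

$$
A(\boldsymbol\theta^{(0)})=\frac12\sum_{j=1}^B\Big(N\beta^{1/4}+\Pr\big[\boldsymbol\alpha_j\in E_j\mid\boldsymbol\theta^{(0)}\big]\Big).
$$

The point $\boldsymbol\alpha_j$ is $\boldsymbol\theta^{(0)}$ plus a shift determined by the fair signs alone, so it is uniform when $\boldsymbol\theta^{(0)}$ is uniform. Thus $\mathbb E[A]\le\gamma$, and Markov's inequality gives $\Pr[A>\sqrt\gamma]\le\sqrt\gamma$. ∎

## Appendix C: An example where the derivative bound is tight

We adapt a standard example (see Ref. [8], Section 2.4). Let $m$ be even and $0<t\le2/m$. Let $\mathbb P_{\rm fixed}$ be uniform on the first $m/2$ outcomes. Let $\mathbb P$ give probability $2/m-t$ to each of these and probability $t$ to each of the others. The two distributions differ by exactly $t$ in every coordinate, so Eqs. (3) and (4), with $t$ in place of $\beta^{1/4}$, bound the advantage by $Nmt/4$.

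Consider the test that answers $+1$ exactly when it sees an outcome from the second half. Its advantage is

$$
\frac12\left[1-\Big(1-\frac{mt}{2}\Big)^N\right]=\frac{Nmt}{4}-\mathcal O\big((Nmt)^2\big).
$$

The passage from coordinatewise closeness to indistinguishability is therefore sharp to first order, including the constant.
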